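\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\def\QED{\mbox{\rule[0pt]{1.3ex}{1.3ex}}}
\newenvironment{pf}[1][Proof]{\par\quad{\it #1.\,}}{\hfill\QED\par}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\boldsymbol{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Generalised Block Diagonal Dominance and\\ Sparse Approximation of Network Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sootla, Zheng and Papachristodoulou extended diagonal dominance to networks of multidimensional subsystems by means of small linear matrix inequalities, which yield a block-diagonal Lyapunov function. We show that every network satisfying these inequalities behaves like a sparse one. Suppose there are $n$ subsystems of dimension at most $k$. One can delete all but $O(nk/\eps^2)+n(\log_2 2n)^{O(\log 2k)}$ links and rescale the rest, so that the same Lyapunov function is still certified and every trajectory changes by at most $2\eps$ times its initial state, in the Lyapunov norm and at all times. No symmetry is assumed, and the bound does not depend on the gains or on the stability margin. The first term is optimal when it is at most of order $n^2$. The proof constructs singular value sparsifiers of directed graphs with arbitrary matrix weights. For fixed $k$ and $\eps$, and a given certificate with inverse polynomial slack, we also compute an approximation with $n^{1+o(1)}$ links in almost linear randomised time, in exact arithmetic. An example shows that block-diagonal stability alone is not enough.
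\end{abstract}

\section{Introduction}
Diagonal dominance is useful in large-scale systems because it reduces stability analysis to local conditions. Its classical block version~\cite{FV} compares the norms of the blocks. A wider class was introduced in~\cite{SZP} (see also~\cite{SZP2}) through small linear matrix inequalities (LMIs) attached to the subsystems and to the links. This class contains every matrix whose $\mathbb H_\infty$ comparison matrix is Hurwitz, and each of its members has a block-diagonal Lyapunov function. However, the cost of analysing, simulating or implementing such a network still grows with the number of links, which can be quadratic in the number of subsystems.

In this paper, we ask how many of the links are needed to reproduce the dynamics. We prove that
\begin{equation}\label{size}
\frac{Cnk}{\eps^{2}}+n\,(\lg 2n)^{C\lg 2k}
\end{equation}
links suffice whenever the LMIs of~\cite{SZP} are feasible, where $C$ is an absolute constant. The subsystems are unchanged, the retained links are multiplied by positive scalars, and the error is $O(\eps)$ uniformly in time and in frequency. For fixed $k$ and $\eps$ the average degree is therefore polylogarithmic, however close the network is to instability. The bound is tight up to an absolute constant when $(\lg 2n)^{C\lg 2k}\le k/\eps^2\le n/2$ and $\eps\le1/64$.

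Results of this kind are known in two situations. The first is the symmetric one. Spectral sparsification of undirected graphs~\cite{ST,BSS} extends to sums of positive semidefinite matrices~\cite{SHS} and to Hermitian block diagonally dominant matrices~\cite{KLPSS}, and it has been applied to consensus networks~\cite{SM}. These results can preserve the dissipation of a network. They do not control the skew-symmetric part of the dynamics, which can be much larger than the dissipation, as on a long directed cycle. The second situation is that of scalar nonnegative weights. Sparsifiers of Eulerian directed graphs were introduced in~\cite{CKP} and strengthened to singular value sparsifiers in~\cite{APPSV}. Their size was reduced in~\cite{LWZ,JSSTZ}, and the optimal size was reached in~\cite{An}. We do not improve on the size bound of~\cite{An}. To our knowledge, no comparable result was available for links that are both directed and matrix valued.

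The scalar constructions cut the graph into well-connected pieces, on which the slow modes are nearly constant. With matrix weights, the slow modes are not described by cuts: already symmetric networks with $2\times2$ blocks encode arbitrary linear systems~\cite{KZ}. We therefore count the slow modes instead of describing them. We find pieces in which their number is a small multiple of the square root of the number of links. The interaction among the slow modes of a piece can then be preserved exactly, and enough freedom remains to delete links. The closest precedent for this count is~\cite{CKL}, which concerns dense undirected matrix-weighted graphs.

Section~\ref{s:prel} recalls the LMIs and a tool from discrepancy theory. In Subsection~\ref{ss:graphs} we study the slow modes of matrix-weighted graphs. The sparse networks are constructed in Subsection~\ref{ss:main}, and a fast algorithm is stated in Subsection~\ref{ss:alg}. Section~\ref{s:ex} gives lower bounds and Section~\ref{s:con} concludes. The Appendix proves the discrepancy result and analyses the algorithm.

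\emph{Notation.} The transpose is $\cdot^*$, the Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the induced norm. For $Q\succeq0$ we write $|x|_Q=|Q^{1/2}x|$. The all-ones vector is $\one$, and $\lg=\log_2$. Graphs may have parallel edges. The letter $C$ denotes absolute constants.

\section{Preliminaries and Problem Formulation}\label{s:prel}
Consider the network $\dot x=Ax$ given by
\[
\dot x_i=A_{ii}x_i+\sum_{j\ne i}A_{ij}x_j,\qquad x_i\in\R^{k_i},\quad k_i\le k,\quad i=1,\dots,n,
\]
with $n\ge2$. A \emph{link} is a pair $(i,j)$ with $i\ne j$ and $A_{ij}\ne0$.

\begin{defn}
A \emph{dominance certificate} for $A$ consists of symmetric matrices $P_i\succ0$, $W_{ij}$, $V_{ij}$ such that, for all $i$ and all $j\neq i$,
\begin{subequations}\label{lmi}
\begin{gather}
P_iA_{ii}+A_{ii}^*P_i+W_{ii}+V_{ii}\preceq0,\label{lmia}\\
\begin{pmatrix}W_{ij}&-P_iA_{ij}\\-A_{ij}^*P_i&V_{ij}\end{pmatrix}\succeq0,\label{lmib}\\
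W_{ii}\succ\sum_{j\ne i}W_{ij},\qquad V_{ii}\succ\sum_{j\ne i}V_{ji}.\label{lmic}
\end{gather}
\end{subequations}
\end{defn}

These are the LMIs of~\cite[Theorem 1]{SZP}. They imply that
\[
Q:=-(PA+A^*P)\succ0,\qquad P=\diag\{P_1,\dots,P_n\}.
\]
They are feasible if the comparison matrix of~\cite{SZP} is Hurwitz. For $k=1$ they describe the strictly scaled diagonally dominant matrices with negative diagonal~\cite[Propositions 6 and 7]{SZP}. We may assume that $W_{ij}=0$ and $V_{ij}=0$ when $i\ne j$ and $A_{ij}=0$.

A \emph{reweighting} of $A$ is a matrix $\tilde A$ with $\tilde A_{ii}=A_{ii}$ and $\tilde A_{ij}=s_{ij}A_{ij}$ for $i\ne j$, where $s_{ij}\ge0$ are scalars. We seek a reweighting with few links that keeps the certificate and approximates the dynamics.

We use the partial colouring theorem of Reis and Rothvoss~\cite{RR}, in a version with linear constraints as in Lau, Wang and Zhou~\cite{LWZ}. A short proof of the form below, based on the potential used in~\cite{LWZ}, is given in the Appendix.

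\begin{prop}\label{p:colour}
Let $T_1,\dots,T_m$ be matrices with $q$ columns such that $\sum_eT_e^*T_e\preceq I$, and let $\|J_e\|\le1$. Let $\cS\subseteq\R^m$ be a subspace of codimension at most $m/4$. Then there is $\delta\in\cS\cap[-1,1]^m$ with at least $m/4$ entries equal to $\pm1$ and
\[
\Big\|\sum_e\delta_eT_e^*J_eT_e\Big\|\le70\sqrt{q/m}.
\]
\end{prop}

\section{Sparse Approximation of Dominant Networks}
\subsection{Matrix-Weighted Graphs and their Slow Modes}\label{ss:graphs}
We first isolate the structure contained in~\eqref{lmib}.

\begin{defn}
A \emph{matrix-weighted graph} is a bipartite graph in which every vertex $v$ carries a variable $x_v$ of dimension at most $k$. The two sides are called receiving and sending. Every edge $e$ carries two matrices $a_e,b_e$ of the same size, acting on $x=(x_v)_v$. The vector $a_ex$ depends only on the variable at the receiving end of $e$, and $b_ex$ only on the variable at its sending end. We put
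\[
\nabla_e=a_e-b_e,\qquad L=\sum_e\nabla_e^*\nabla_e,\qquad D_e=a_e^*a_e+b_e^*b_e,\qquad \Delta(\delta)=\sum_e\delta_ea_e^*b_e.
\]
A vector $\delta$ is \emph{balanced} if $\sum_e\delta_eD_e=0$.
\end{defn}

The matrices $D_e$ are block-diagonal. As the graph is bipartite, a balanced $\delta$ satisfies $\sum_e\delta_ea_e^*a_e=0$ and $\sum_e\delta_eb_e^*b_e=0$ separately. Hence
\begin{equation}\label{twoways}
\Delta(\delta)=-\sum_e\delta_ea_e^*\nabla_e=\sum_e\delta_e\nabla_e^*b_e .
\end{equation}
In each sum only one of the two factors is controlled by $L$. The aim of this subsection is to control both.

To \emph{split} a vertex is to replace it by several copies and distribute its edges among them. A \emph{piece} of a graph is a subgraph in which some vertices have been split. The next result concerns the underlying graph alone. It combines an extremal choice in the style of~\cite{KS} with the relation between small sets and closed walks used in~\cite{ABS}.

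\begin{prop}\label{p:piece}
Let $\Lambda\ge2$ and define $p$ by $(3/4)^p=\Lambda^{-8}/4$. Every bipartite graph with $n\ge2$ vertices and average degree at least $\Lambda^7(\lg n)^p$ has a piece $H$ with the following properties, for some integers $\nu\ge2$, $t\ge1$ and some $d\ge\Lambda^7$. The piece has $\nu d/2$ edges, at most $3\nu$ vertices, none of them isolated, and maximum degree at most $d$. Its adjacency matrix divided by $d$, denoted $B$, satisfies
\[
\Lambda^{2t}\tr B^{2t}\le51\Lambda^2\sqrt\nu .
\]
\end{prop}
\begin{pf}
Choose a subgraph, with $\nu\ge2$ vertices and average degree $d$, that maximises $d/(\lg\nu)^p$. It has no isolated vertices, and $d\ge\Lambda^7$. Split each vertex of degree $h$ into $\lceil h/\lfloor d\rfloor\rceil\le1+2h/d$ copies of degree between $1$ and $d$. This gives $H$, with at most $3\nu$ vertices.

Put $\sigma=\nu^{3/4}$ and $\eta=\Lambda^{-8}/4$. By maximality, every set $S$ of at most $\sigma$ vertices of $H$ induces average degree at most $\eta d$; indeed, merging copies can only raise the average degree. The same holds for the subsets of $S$. So $S$ can be ordered in such a way that each vertex has at most $\eta d$ edges to later ones. The principal submatrix $B_S$ then equals $U+U^*$, where $U$ is nonnegative with row sums at most $\eta$ and column sums at most $1$. Therefore
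\begin{equation}\label{degenerate}
\|B_S\|\le2\sqrt\eta=\Lambda^{-4}.
\end{equation}
Let $f$ be a nonnegative vector with sum at most $1$. Then $Bf$ has the same property. Let $S$ be the set on which $f$ or $Bf$ exceeds $2/\sigma$. We have $|S|\le\sigma$, and outside $S$ both vectors have norm at most $\sqrt{2/\sigma}$. Since $\|B\|\le1$, it follows that
\[
|Bf|\le\Lambda^{-4}|f|+2\sqrt{2/\sigma}.
\]
Let $t$ be the least integer with $\Lambda^{8t}\ge\sigma$. By iteration, every column of $B^t$ has norm at most $\Lambda^{-4t}+3.1\sigma^{-1/2}\le4.1\sigma^{-1/2}$. Thus $\tr B^{2t}\le51\nu/\sigma=51\nu^{1/4}$. Finally, $\Lambda^{2t}\le\Lambda^2\sigma^{1/4}\le\Lambda^2\nu^{1/4}$.
\end{pf}

In the rest of this section $\Lambda=96k$, so that $p=O(\lg2k)$. The following result is the key step.

\begin{prop}\label{p:factor}
Consider a matrix-weighted graph with $n\ge2$ vertices and $m\ge8n\Lambda^7(\lg n)^p$ edges, and let $\tau>0$. There are a subspace $\cS\subseteq\R^m$ of balanced vectors, of codimension at most $m/4$, and matrices $T_e$, $J_e$ with $\|J_e\|\le2$, such that
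\[
\sum_eT_e^*T_e\preceq3(L+m\tau I),\qquad \Delta(\delta)=\sum_e\delta_eT_e^*J_eT_e\quad\text{for all }\delta\in\cS.
\]
\end{prop}
\begin{pf}
Apply Proposition~\ref{p:piece} repeatedly, each time removing the edges of the piece found. This gives edge-disjoint pieces that cover all but $m/16$ edges. For the uncovered edges we impose $\delta_e=0$ and put $T_e=0$.

Fix a piece $H$, with $m_H=\nu d/2$ edges. Give each copy of a vertex its own variable, so that $H$ is a matrix-weighted graph, with matrices $L_H$ and $\Delta_H$. In the first three steps, sums run over the edges of $H$.

\emph{Step 1: no edge dominates a vertex.} We lower some weights, as in~\cite{CLM,CKL}. Put $\theta=\Lambda/d$ and $N(w)=\tau I+\sum_ew_eD_e$. Choose $w\in(0,1]^{m_H}$ to minimise
\[
\log\det N(w)-\theta\sum_e\log w_e .
\]
The minimum is attained because $\tau>0$. Write $N=N(w)$. The first-order conditions give
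\[
w_e\tr(N^{-1}D_e)\le\theta,\qquad\text{with equality if }w_e<1.
\]
The left sides sum to at most the dimension, which is at most $3\nu k$. So at most $3\nu k/\theta=m_H/16$ edges have $w_e<1$. For these edges we also impose $\delta_e=0$ and put $T_e=0$.

\emph{Step 2: there are few slow modes.} Let
\[
Z=N^{-1/2}\big(\Delta_H(w)+\Delta_H(w)^*\big)N^{-1/2}.
\]
By Step 1, $w_e\|a_eN^{-1/2}\|\,\|b_eN^{-1/2}\|\le\theta/2$. Since $N$ is block-diagonal, the blocks of $Z$ satisfy $\|Z_{uv}\|\le(\Lambda/2)B_{uv}$. Expanding the trace over closed walks gives $\tr Z^{2t}\le k(\Lambda/2)^{2t}\tr B^{2t}$. Let $\Pi$ be the spectral projector of $Z$ for the eigenvalues above $1/2$, and let $r$ be its rank. Then
\[
r\le k\Lambda^{2t}\tr B^{2t}\le\Lambda^3\sqrt\nu,\qquad r^2\le\Lambda^6\nu\le m_H/16 .
\]
Put $F=N^{-1/2}(I-\Pi)N^{1/2}$. We have $N^{1/2}(I-Z)N^{1/2}=\tau I+\sum_ew_e\nabla_e^*\nabla_e$. In particular $Z\preceq I$, so $I-\Pi\preceq2(I-Z)$, and
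\begin{equation}\label{fast}
F^*NF=N^{1/2}(I-\Pi)N^{1/2}\preceq2(L_H+\tau I).
\end{equation}

\emph{Step 3: the slow modes are matched exactly.} Require that $\delta$ be balanced on $H$. This takes at most $3\nu k^2\le m_H/16$ linear constraints. Require also that
\[
(I-F)^*\Delta_H(\delta)(I-F)=0 .
\]
As $I-F$ has rank $r$, this takes at most $r^2\le m_H/16$ constraints. Expanding the last equation and using both forms in~\eqref{twoways}, we obtain
\begin{align*}
\Delta_H(\delta)&=F^*\Delta_H(\delta)+\Delta_H(\delta)F-F^*\Delta_H(\delta)F\\
&=\sum_e\delta_e\big[-(a_eF)^*\nabla_e+\nabla_e^*(b_eF)-(a_eF)^*(b_eF)\big].
\end{align*}
For the edges with $w_e=1$ put
\[
T_e=\begin{pmatrix}\nabla_e\\a_eF\\b_eF\end{pmatrix},\qquad
J_e=\begin{pmatrix}0&0&I\\-I&0&-I\\0&0&0\end{pmatrix}.
\]
The bracket above equals $T_e^*J_eT_e$, and $\|J_e\|\le2$. By~\eqref{fast},
\[
\sum_eT_e^*T_e\preceq L_H+F^*NF\preceq3(L_H+\tau I).
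\]

\emph{Step 4: the pieces are assembled.} Let $E_H$ map the variables of the original graph to those of $H$, by assigning $x_v$ to every copy of $v$. Replace $T_e$ by $T_eE_H$ for $e\in H$. We have $\sum_HE_H^*L_HE_H\preceq L$, because the pieces are edge-disjoint. Also $\sum_HE_H^*E_H\preceq mI$, because a vertex has at most $m$ copies. A vector satisfying all our constraints is balanced on the original graph, and $\Delta(\delta)=\sum_HE_H^*\Delta_H(\delta)E_H$. The number of constraints is at most $m/16+\sum_H3m_H/16\le m/4$.
\end{pf}

A piece may have much lower degree than the graph. This does not affect the error, because we apply Proposition~\ref{p:colour} to all pieces at once, in the original space of dimension at most $nk$. For this reason the two terms in~\eqref{size} are added rather than multiplied.

\subsection{Construction of Sparse Networks}\label{ss:main}
We can now sparsify an arbitrary matrix-weighted graph.

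\begin{thm}\label{t:graph}
For every matrix-weighted graph with $n\ge2$ vertices and every $\eps\in(0,1]$ there are weights $s_e\ge0$, with the number of nonzero weights bounded by~\eqref{size}, such that $s-\one$ is balanced and
\begin{equation}\label{approx}
|y^*\Delta(s-\one)x|\le\eps\,|y|_L\,|x|_L\qquad\text{for all }x,y.
\end{equation}
\end{thm}
\begin{pf}
Suppose that there are $m\ge8n\Lambda^7(\lg n)^p$ edges. Apply Proposition~\ref{p:colour} to the matrices $T_e(3L+3m\tau I)^{-1/2}$ and $J_e/2$ from Proposition~\ref{p:factor}. Let $\tau\to0$ and take a limit point of the resulting vectors. We obtain a balanced $\delta\in[-1,1]^m$ with at least $m/4$ entries $\pm1$ and
\[
|y^*\Delta(\delta)x|\le\eps_m|y|_L|x|_L,\qquad \eps_m=420\sqrt{nk/m}.
\]
Changing the sign of $\delta$ if necessary, we may assume that at least $m/8$ entries equal $-1$. Multiply $a_e$ and $b_e$ by $\sqrt{1+\delta_e}$ and delete the edges with $\delta_e=-1$. The sum $\sum_eD_e$ is unchanged, and $L$ becomes
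\[
L-\Delta(\delta)-\Delta(\delta)^*\preceq(1+2\eps_m)L .
\]
Repeat while the number of edges is at least $Cnk/\eps^2+8n\Lambda^7(\lg n)^p$. The edge counts decrease geometrically, so the errors $\eps_m$ sum to at most $\eps/3$ if $C$ is large. Every intermediate matrix $L$ is then at most $e^{2/3}$ times the initial one. The accumulated error is at most $e^{2/3}\eps/3\le\eps$. Finally, $8\Lambda^7(\lg n)^p\le(\lg2n)^{C\lg2k}$.
\end{pf}

\begin{rem}
Suppose that $\sum_eD_e\preceq I$. Let $X$ and $\tilde X$ be $\Delta(\one)$ and $\Delta(s)$, viewed as maps from the sending to the receiving variables. Applying~\eqref{approx} to the pairs $(y,X^*y)$ and $(Xx,x)$ gives
\[
|y^*(\tilde X-X)x|\le\eps\,|y|_{I-XX^*}\,|x|_{I-X^*X}.
\]
Up to the normalisation of $\eps$, this is singular value approximation in the sense of~\cite{APPSV}.
\end{rem}

Our main result follows by applying Theorem~\ref{t:graph} to the blocks in~\eqref{lmib}.

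\begin{thm}\label{t:main}
Let $A$ have a dominance certificate, and let $\eps\in(0,1/4]$. There is a reweighting $\tilde A$, with the number of links bounded by~\eqref{size}, that has the following properties.

i) The matrix $\tilde A$ has a dominance certificate with the same $P_i$, $W_{ii}$ and $V_{ii}$.

ii) For all $x,y$ we have $|y^*P(\tilde A-A)x|\le\eps|y|_Q|x|_Q$.

iii) For all $x_0$ and all $t\ge0$ we have $|e^{\tilde At}x_0-e^{At}x_0|_P\le2\eps|x_0|_P$.

iv) For all complex vectors $u$ and all $\lambda$ with $\operatorname{Re}\lambda\ge0$,
\[
|(\lambda I-\tilde A)^{-1}u-(\lambda I-A)^{-1}u|_Q\le4\eps\,|(\lambda I-A)^{-1}u|_Q .
\]

v) The bound in iii) on the distance between trajectories still holds if, in both networks, each term $A_{ii}x_i$ is replaced by a locally Lipschitz $f_i(t,x_i)$ such that $f_i(t,0)=0$ and, for all $t,\xi,\zeta$,
\begin{equation}\label{incr}
2(\xi-\zeta)^*P_i\big(f_i(t,\xi)-f_i(t,\zeta)\big)\le-|\xi-\zeta|^2_{W_{ii}+V_{ii}}.
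\end{equation}
\end{thm}
\begin{pf}
Give each subsystem one receiving and one sending vertex. For a link $e=(i,j)$, join the receiving vertex of $i$ to the sending vertex of $j$. Factorising~\eqref{lmib} gives $a_e,b_e$ for which the nonzero blocks of $a_e^*a_e$, $b_e^*b_e$ and $a_e^*b_e$ are $W_{ij}$, $V_{ij}$ and $P_iA_{ij}$. Take the weights from Theorem~\ref{t:graph}. There are $2n$ vertices, which only changes $C$.

Since $s-\one$ is balanced, replacing $W_{ij},V_{ij}$ by $s_{ij}W_{ij},s_{ij}V_{ij}$ leaves the sums in~\eqref{lmic} unchanged. This proves i).

Define the symmetric matrix $Q_0$ by
\[
x^*Q_0x=\sum_ix_i^*(W_{ii}+V_{ii})x_i-2\sum_{i\ne j}x_i^*P_iA_{ij}x_j .
\]
Let $\hat x$ assign $x_i$ to both vertices of subsystem $i$. Then $|\hat x|_L^2\le x^*Q_0x\le x^*Qx$, by~\eqref{lmic} and~\eqref{lmia}. Also $\hat y^*\Delta(s-\one)\hat x=y^*P(\tilde A-A)x$. Hence
\begin{equation}\label{q0}
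|y^*P(\tilde A-A)x|\le\eps|y|_{Q_0}|x|_{Q_0},
\end{equation}
which proves ii).

Statement iii) is the case $f_i=A_{ii}x_i$ of v). Let $x$ and $\tilde x$ be the trajectories of the two networks from $x_0$, and put $z=\tilde x-x$. By~\eqref{incr} and~\eqref{q0},
\begin{align*}
\tfrac{d}{dt}|z|_P^2&\le-|z|_{Q_0}^2+2\eps|z|_{Q_0}|\tilde x|_{Q_0}\le\eps^2|\tilde x|_{Q_0}^2,\\
\tfrac{d}{dt}|\tilde x|_P^2&\le-(1-2\eps)|\tilde x|_{Q_0}^2 .
\end{align*}
So $|z|_P^2+2\eps^2|\tilde x|_P^2$ does not increase. The trajectories therefore exist for all $t\ge0$, and $|z|_P\le\sqrt2\,\eps|x_0|_P$.

For iv), both matrices are Hurwitz by i). Put $x=(\lambda I-A)^{-1}u$, $\tilde x=(\lambda I-\tilde A)^{-1}u$ and $z=\tilde x-x$. Then $(\lambda I-A)z=(\tilde A-A)\tilde x$. Take the real part of the inner product with $Pz$. Since ii) is a bound on a matrix norm, it extends to complex vectors, and we get $\frac12|z|_Q^2\le\eps|z|_Q|\tilde x|_Q$. Thus $|z|_Q\le2\eps(|x|_Q+|z|_Q)$, which gives iv).
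\end{pf}

By v), one sparse interconnection serves all subsystems that obey the same local dissipation inequalities. One may also apply Theorem~\ref{t:graph} to a chosen subset of the links and leave the others untouched, because $|\hat x|_L^2\le x^*Q_0x$ still holds. For instance, one can thin the communication links of a certified closed loop while keeping its physical links.

\begin{rem}
Add input and output matrices $B_0$, $C_0$, and suppose that $P$ certifies the $\mathbb H_\infty$ bound $\gamma$, that is, $Q\succeq PB_0B_0^*P+\gamma^{-2}C_0^*C_0$. For $x=(\lambda I-A)^{-1}B_0u$ we have $\frac12|x|_Q^2\le|x|_Q|u|$. By iv), the transfer functions of the two networks differ by at most $8\eps\gamma$ in the $\mathbb H_\infty$ norm.
\end{rem}

\subsection{Computation in Almost Linear Time}\label{ss:alg}
The proof above makes several extremal choices. If more links are allowed, the weights can be computed quickly. We say that a certificate has \emph{slack} $\mu\in(0,1)$ if
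\[
\sum_{j\ne i}W_{ij}\preceq(1-\mu)W_{ii},\qquad\sum_{j\ne i}V_{ji}\preceq(1-\mu)V_{ii}\qquad\text{for all }i.
\]
We count exact arithmetic operations and random samples, and charge $O(q^3)$ for the spectral decomposition of a symmetric $q\times q$ matrix.

\begin{thm}\label{t:alg}
For every $\beta>0$ there are a constant $c$ and a randomised algorithm with the following property. Its input is a network with $m\ge n$ links, a certificate with slack $\mu$, and $\eps\in(0,1/4]$. Put
\[
\Xi=m^\beta\,\eps^{-2}\Big(k\log\frac{2mk}{\eps\mu}\Big)^{c}.
\]
With probability at least $1-1/m$, the algorithm uses at most $m\Xi$ operations and returns a reweighting with at most $n\Xi$ links that satisfies i)--v).
\end{thm}

The proof is in the Appendix. The constant $c$ grows very quickly as $\beta\to0$, so the result is asymptotic and we make no claim about practical performance.

\section{Examples}\label{s:ex}
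In all examples $P=I$. We need one observation. Let $A=X-2I$ with $\|X\|\le1$, and suppose that $\tilde A=\tilde X-2I$ satisfies iii) with $\eps\le1/64$. For $0\le t\le1/4$ we have $\|e^{\tilde Xt}-e^{Xt}\|\le4\eps$, and both exponentials lie within $1/2$ of $I$. The power series of the logarithm is $2$-Lipschitz on this ball. By analyticity in $t$, it maps the two exponentials to $\tilde Xt$ and $Xt$. Taking $t=1/4$ gives
\begin{equation}\label{obs}
\|\tilde X-X\|\le32\eps .
\end{equation}

The first two examples have the form
\begin{equation}\label{circ}
\dot x_i=-\tau x_i+\sum_{j=1}^{h}H_j(x_{i+j}-x_i),\qquad H_j\succeq0,\quad\tau>0,\quad h<n,
\end{equation}
with indices modulo $n$. A certificate is given by $W_{i,i+j}=V_{i,i+j}=H_j$ and $W_{ii}=V_{ii}=\tau I+\sum_jH_j$.

\emph{Example 1.} The first term of~\eqref{size} is needed even for iii) alone. Let $\eps\le1/64$, $n\ge2k/\eps^2$ and $q=\lfloor(n-1)/k\rfloor\ge\eps^{-2}$. In~\eqref{circ} take $\tau=1$ and $h=kq$. Let $H_j$ have a single nonzero entry $1/q$, in diagonal position $j$ modulo $k$. Then $A=X-2I$, where $X$ is doubly stochastic and each link contributes one entry. By~\eqref{obs}, the entries of $\tilde X$ sum to at least $nk/2$, and its Frobenius norm is at most $\sqrt{nk}\,(q^{-1/2}+32\eps)\le33\eps\sqrt{nk}$. By the Cauchy--Schwarz inequality, $\tilde A$ has at least $nk/(66\eps)^2$ links.

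\emph{Example 2.} Some second term is needed for ii). In~\eqref{circ} let $h=k(k+1)/2$, and let $H_1,\dots,H_h\succeq0$ be a basis of the symmetric matrices. For $x=(\xi,\dots,\xi)$ we have $|x|_Q^2=2\tau|x|^2$. So ii) forces $\sum_j(s_{i,i+j}-1)H_j=O(\sqrt\tau)$ as $\tau\to0$, for every $i$. For small $\tau$, all $nk(k+1)/2$ links must be kept, even with $\eps=1/4$.

\emph{Example 3.} The LMIs~\eqref{lmi} cannot be replaced by diagonal stability. Let $k=1$ and $n=2h$, with $h$ a power of two. Let $S$ be an orthogonal matrix with entries $\pm h^{-1/2}$, and put
\[
A=\begin{pmatrix}-2I&S\\-S^*&-2I\end{pmatrix}.
\]
Here $Q=4I$, so even $PA+A^*P$ is diagonal. By~\eqref{obs}, the squared Frobenius norm of $\tilde A-A$ is at most $2h(32\eps)^2$. Each deleted link contributes $1/h$ to it. Hence iii) allows at most a fraction $(32\eps)^2$ of the $n^2/2$ links to be deleted.

\section{Conclusion}\label{s:con}
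We have shown that, for subsystems of bounded dimension, the LMIs of~\cite{SZP} force a network to be dynamically close to one with a nearly linear number of links. The approximation keeps the certificate and does not deteriorate near instability. We have not determined the optimal second term in~\eqref{size}. Examples 1 and 2 leave open whether $O(nk/\eps^2+nk^2)$ links always suffice. It is also open whether the size~\eqref{size} can be reached in almost linear time.

\section*{Appendix}
\begin{pf}[Proof of Proposition~\ref{p:colour}]
Put $\hat T_e=\diag\{T_e,T_e\}$, $\hat J_e=\left(\begin{smallmatrix}0&J_e\\J_e^*&0\end{smallmatrix}\right)$ and $M(\delta)=\sum_e\delta_e\hat T_e^*\hat J_e\hat T_e$. This is a symmetric matrix of order $h=2q$, and its largest eigenvalue is the norm to be bounded. Let $\theta=16/\sqrt m$ and $\gamma=17\sqrt h/m^{3/2}$. Minimise
\[
\Phi(u,\delta)=u+\theta^2\tr(uI-M(\delta))^{-1}-\gamma|\delta|^2
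\]
over $\delta\in\cS\cap[-1,1]^m$ and $u>\lambda_{\max}(M(\delta))$. A minimiser exists, since $\Phi\to\infty$ at both ends of the range of $u$. At a minimiser,
\[
\lambda_{\max}(M(\delta))<u\le\Phi(\theta\sqrt h,0)+\gamma m=49\sqrt{h/m}\le70\sqrt{q/m}.
\]
Stationarity in $u$ shows that $R=\theta(uI-M(\delta))^{-1}$ has $\tr R^2=1$, and hence $\tr R\le\sqrt h$.

Suppose that fewer than $m/4$ entries of $\delta$ are $\pm1$. By Markov's inequality, more than $m/2$ indices satisfy all of
\[
|\delta_e|<1,\qquad\tr(\hat T_eR^2\hat T_e^*)\le8/m,\qquad\tr(\hat T_eR\hat T_e^*)\le8\sqrt h/m .
\]
Consider the positive semidefinite form $\psi(y)=\tr(R^2M(y)RM(y))$. Its diagonal entry at such an index is at most the product of the two traces, so at most $64\sqrt h/m^2$. The vectors of $\cS$ supported on these indices form a space of dimension more than $m/4$. This space therefore contains a unit vector $y$ with $\psi(y)\le256\sqrt h/m^2$. Both $y$ and $-y$ are feasible directions, and the second derivative of $\Phi$ along $y$ is $2\psi(y)/\theta-2\gamma<0$. This contradicts minimality.
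\end{pf}

\medskip
The rest of the Appendix proves Theorem~\ref{t:alg}. Reweighting by small projected random steps follows~\cite{JSSTZ}. The work lies in finding the pieces and in computing the projection without a Laplacian solver.

Constants may now depend on $\beta$. Let $\ell$ be a large constant multiple of $\log(2mk/(\eps\mu))$. All graphs have at most $m$ edges, and average degrees ignore isolated vertices. A quantity is \emph{negligible} if it can be made smaller than any fixed power of $e^{-\ell}$, at the price of constant factors in the other bounds. A bound is \emph{subpolynomial} if, for each $\beta'>0$, it can be made at most $m^{\beta'}(k\ell)^{O(1)}$ by the choice of the integer $J$ below. Every random step fails with probability at most $e^{-\ell}$, and there are at most $e^{\ell/2}$ steps. We therefore assume that none fails.

\begin{prop}\label{p:fastpiece}
There is a subpolynomial $\Theta$ with the following property. Consider a matrix-weighted graph with $\sum_eD_e\preceq I$ and average degree at least $d\ge\Theta$, and let $e^{-O(\ell)}\le\tau\le1$. In $md\Theta$ operations one can find edge-disjoint pieces that contain a constant fraction of the edges. For each piece, put
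\[
N=\tau I+\sum_eD_e,\qquad Z_e=N^{-1/2}(a_e^*b_e+b_e^*a_e)N^{-1/2},\qquad Z=\sum_eZ_e .
\]
Then the piece has average degree at least $d/\Theta$. The numbers $\|a_eN^{-1/2}\|^2$ and $\|b_eN^{-1/2}\|^2$ are at most $\Theta/d$. At most $\Theta$ eigenvalues of $Z$ lie outside $[-1/4,1/4]$.
\end{prop}
\begin{pf}
Fix an integer $J\ge1$. Let $K=K_0\ell m^{1/J}$, with $K_0$ a large constant depending on $J$. Put $\eta=K^{-1/J}$, $u=4J$, $t_0=0$ and $t_{j+1}=2(t_j+u)$. We first describe a procedure for a graph with $m'$ edges and average degree at least $d'\ge1$.

Split the vertices so that all degrees are between $1$ and $d'$. The number $\nu$ of vertices then satisfies $2m'\le\nu d'\le6m'$. Let $B$ be the current adjacency matrix divided by $d'$. Edges will be deleted, which can only lower the entries of the powers of $B$. In stage $j=0,1,\dots$ we put $\sigma=K^j$, and we know that all entries of $B^{t_j}$ are at most $1/\sigma$. We stop as soon as $\nu\le\sigma K^5$, which happens by stage $J$. At that point $\tr B^{t_J}\le\nu/\sigma\le K^5$.

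If we have not stopped, estimate the squared norms of the rows of $B^{t_j+u}$ within a factor of $2$, by applying this matrix to $O(\ell)$ Gaussian vectors. Mark the vertices whose estimate is at least $1/(2\sigma K)$. If at most $\nu/K$ vertices are marked, discard their edges. All squared row norms are now at most $1/(\sigma K)$. So are the entries of $B^{t_{j+1}}$, and the next stage begins. In total, at most $6Jm'/K\le m'/4$ edges are discarded in this way.

If more than $\nu/K$ vertices are marked, draw $z=\lceil\nu/(\sigma K^5)\rceil$ of them independently and uniformly. Let $f_0$ be the sum of the corresponding columns of $B^{t_j}$, and let $f_i=B^if_0$. Each entry of $\sigma f_0$ is a sum of independent variables in $[0,1]$, with total mean at most $\sigma zK/\nu\le1$. By Chernoff's bound it is at most $K$. Thus each $f_i$ is nonnegative, with entries at most $K/\sigma$ and sum at most $z$. Since the drawn vertices are marked,
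\begin{equation}\label{marked}
|f_u|^2\ge z/(4\sigma K).
\end{equation}
Let $S$ be the set on which one of $f_0,\dots,f_u$ exceeds $1/(\sigma K^2)$. It has at most $(u+1)z\sigma K^2\le2(u+1)\nu/K^3$ vertices, so it spans at most $m'/K$ edges. Repeatedly remove from $S$ a vertex with fewer than $\eta d'$ edges to the remaining ones. Let $S'$ be the set of removed vertices, and call the rest, $\Gamma$, the \emph{core}. As in~\eqref{degenerate}, $\|B_{S'}\|\le2\sqrt\eta\le1/2$.

We claim that $|\Gamma|>z\sigma/K^4$. Otherwise, every $f_i$ with $i\le u$ has norm at most $h=\sqrt{2z/(\sigma K^2)}$ outside $S'$. The norms $\phi_i$ of $f_i$ on $S'$ then satisfy $\phi_{i+1}\le2\sqrt\eta\,\phi_i+h$. We have $\phi_0^2\le Kz/\sigma$ and $(2\sqrt\eta)^u=16^JK^{-2}\le K^{-3/2}$. It follows that $\phi_u\le3h$ and $|f_u|\le4h$, which contradicts~\eqref{marked} for $K>128$.

The core therefore spans at least $|\Gamma|\eta d'/2\ge m'/K^{10}$ edges. Set these edges aside, delete them from the graph, and repeat the marking in the same stage. This happens at most $K^{10}$ times, so the procedure costs $O(m'K^{11})$ operations.

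If at least $m'/4$ edges remain at the end, return them as one piece. Otherwise the cores hold at least $m'/2$ edges, and we apply the procedure to each core with $\eta d'$ in place of $d'$. Start with $d'=d\ge K$. The depth of the recursion is at most $J$, because the number of edges falls by a factor of $K$ at each level. The pieces thus contain at least a fraction $2^{-J-2}$ of the edges. Each piece $H$ comes with a number $d'\in[d/K,d]$. It has maximum degree at most $d'$, at most $24m_H/d'$ vertices, and $\tr B^{t_J}\le K^5$.

It remains to remove outliers, as in~\cite{DV}. Put $\Lambda=48k\log(2/\tau)$. While an edge of $H$ has $\|a_eN^{-1/2}\|^2$ or $\|b_eN^{-1/2}\|^2$ above $\Lambda/d'$, delete it and update $N$. Each deletion lowers $\log\det N$ by at least $\Lambda/d'$. Since $\tau I\preceq N\preceq2I$, there are at most $m_H/2$ deletions. Each requires us to recheck at most $2d$ edges. Afterwards $\|Z_{vv'}\|\le\Lambda B_{vv'}$. As $t_J$ is even, the expansion over closed walks shows that at most $k(4\Lambda)^{t_J}K^5$ eigenvalues lie outside $[-1/4,1/4]$. All the claims follow with $\Theta=K^{11}(k\ell)^{O(1)}$.
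\end{pf}

Note that $\|Z\|\le1$, because $N^{1/2}(I\pm Z)N^{1/2}=\tau I+\sum_e(a_e\pm b_e)^*(a_e\pm b_e)$.

\begin{prop}\label{p:gauss}
Suppose that each of the $m'$ edges $e$ of a bipartite graph carries, at each endpoint $v$, a vector $\alpha_{ev}\in\R^k$ of norm at most $e^{O(\ell)}$. There is a subpolynomial $\Theta'$ such that, if the average degree is at least $\Theta'$, then $m\Theta'$ operations produce $\delta\in\R^{m'}$ with the following properties. All sums $\sum_{e\ni v}\delta_e\alpha_{ev}$ are negligible, and $|\delta|^2=\Omega(m')$. Conditionally on the earlier random choices, $\delta$ differs negligibly from a centred Gaussian vector with covariance at most $I$.
\end{prop}
\begin{pf}
Use the rows $\alpha_{ev}^*$ as the matrices $a_e,b_e$, after a common scaling that gives $\sum_eD_e\preceq I$. Apply Proposition~\ref{p:fastpiece} with negligible $\tau$ and $d=4k\Theta$. Put $\delta=0$ outside the pieces. In a piece $H$, let $T$ have the columns $(a_e+b_e)^*$. Its kernel has dimension at least $m_H/2$. For a standard Gaussian vector $g$, consider
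\[
\delta^\circ=\tau(\tau I+T^*T)^{-1}g=g-T^*(\tau I+TT^*)^{-1}Tg .
\]
This vector has covariance at most $I$, and $|T\delta^\circ|\le\sqrt\tau|g|$. Its component in $\ker T$ is that of $g$. Summing over the pieces, the $\chi^2$ tail bound gives squared norm $\Omega(m')$, provided that $\Theta'$ exceeds a large multiple of $\ell$.

To approximate $\delta^\circ$, use $\tau I+TT^*=N^{1/2}(I+Z)N^{1/2}$ and run conjugate gradients on $I+Z$. Its spectrum lies in $[\tau/2,2]$, and at most $\Theta$ eigenvalues $\lambda_i$ lie outside $[3/4,5/4]$. The polynomial $(1-x)^q\prod_i(1-x/\lambda_i)$ equals $1$ at $0$ and has modulus at most $4^{-q}(4/\tau)^\Theta$ on the spectrum. Hence $O(\Theta\ell)$ iterations give negligible error.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{t:alg}]
Form the graph used in the proof of Theorem~\ref{t:main}. Rescale the variables by $W_{ii}^{1/2}$ at the receiving vertices and by $V_{ii}^{1/2}$ at the sending ones. Now $\sum_eD_e\preceq(1-\mu)I$ and $|\hat x|^2_{L+\mu I}\le x^*Q_0x$. It suffices to find sparse weights that change $\sum_eD_e$ negligibly and satisfy~\eqref{approx} with $L+\mu I$ in place of $L$. Indeed,~\eqref{lmic} and~\eqref{q0} then hold, and they imply i)--v).

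We work in rounds, as long as the average degree is at least a number $d$ fixed below. Let $m'$ be the current number of edges.

\emph{The direction.} Apply Proposition~\ref{p:fastpiece} with $\tau=\mu/m$. In each piece compute $Y=Z^qG$, where $q=O(\ell)$ and $G$ is a standard Gaussian matrix with $C(\Theta+\ell)$ columns. This is subspace iteration~\cite{HMT}. Let $\alpha_{ev}$ list the entries of the diagonal block $v$ of $D_e$ and of the block row $v$ of $Z_eY$. Its length $k'$ is subpolynomial. Apply Proposition~\ref{p:gauss}, with $k'$ in place of $k$, to the disjoint union of the pieces. This is allowed if $d\ge\Theta\Theta'$. The bound $\Theta'$ is still subpolynomial in terms of $k$: first fix the integer $J$ used in Proposition~\ref{p:gauss}, and then take the integer $J$ of the outer decomposition large enough. We obtain $\delta$ such that, in every piece, $\sum_e\delta_eD_e$ and $Z(\delta)Y$ are negligible. Here $Z(\delta)=\sum_e\delta_eZ_e$.

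\emph{The error of a round.} In a piece, $\sum_eZ_e^2\preceq(\Theta/d)I$. For symmetric matrices of order $h$ and independent standard Gaussians $g_e$, the probability that $\|\sum_eg_eZ_e\|>x$ is at most $2h\exp(-x^2/(2\|\sum_eZ_e^2\|))$~\cite{Tr}. By Anderson's inequality~\cite{And}, the same bound holds when the covariance is at most $I$. Thus
\[
\|Z(\delta)\|\le\eps_1=O(\sqrt{\ell\Theta/d}).
\]
Let $\Pi_0$ and $\Pi$ be the spectral projectors of $Z$ for the eigenvalues of modulus above $1/4$ and above $1/2$. The rank of $\Pi_0$ is at most $\Theta$. The standard bounds on singular values of Gaussian matrices~\cite{HMT} give $\|G\|\le e^{O(\ell)}$, and a matrix $G'$ with $\|G'\|\le1$ and $\Pi_0GG'=\Pi_0$. Inverting $Z$ on the range of $\Pi$, we have
\[
YG'Z^{-q}\Pi=\Pi+Z^q(I-\Pi_0)GG'Z^{-q}\Pi .
\]
Therefore
\[
\|Z(\delta)\Pi\|\le2^q\|Z(\delta)Y\|+2^{-q}\|G\|\eps_1 .
\]
This is negligible if we choose first $q$ and then the accuracy in Proposition~\ref{p:gauss}.

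The matrix $N^{-1/2}\Delta_H(\delta)N^{-1/2}$ is obtained from $Z(\delta)$ by zeroing the sending rows, and also by zeroing the receiving columns. So its norm is at most $\eps_1$, and its product with $\Pi$ on either side is negligible. Now use $I-\Pi\preceq2(I-Z)$ as in~\eqref{fast}, and sum over the pieces with the Cauchy--Schwarz inequality. Absorbing the negligible terms gives
\[
|y^*\Delta(\delta)x|\le3\eps_1|y|_{L+\mu I}|x|_{L+\mu I}.
\]

\emph{The number of rounds.} Put $\delta'=\pm\delta/\ell$, with the sign chosen so that $\sum_e\delta'_e\le0$. The entries of $\delta$ are $O(\sqrt\ell)$, so $|\delta'_e|\le1/2$. Multiply $a_e$ and $b_e$ by $\sqrt{1+\delta'_e}$. Before the first round and after each round, delete the edges with $\|D_e\|<\omega$, where $\omega$ is negligible. Consider the sum
\[
\Psi=\sum_e\log(2\|D_e\|/\omega)
\]
over the surviving edges. Each term lies between $\log2$ and $O(\ell)$ at the start of a round. It is still nonnegative after the reweighting, so deletions do not raise $\Psi$. Since $\log(1+x)\le x-x^2/4$ for $|x|\le1/2$, a round lowers $\Psi$ by $\Omega(m'/\ell^2)=\Omega(\Psi/\ell^3)$. Hence there are $O(\ell^4)$ rounds.

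Take $d$ to be a large constant multiple of $\ell^9\Theta\Theta'/\eps^2$. The errors of all rounds and deletions then sum to at most $\eps/3$, and $\sum_eD_e$ changes negligibly. As in the proof of Theorem~\ref{t:graph}, the total error relative to the initial $L+\mu I$ is at most $\eps$. Fewer than $nd$ links remain, and the cost is $md$ times a subpolynomial factor.
\end{pf}
\end{document}
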